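# Exact Spectral and Rank Thresholds for the Block Multiple Measurement Vectors Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The block multiple measurement vectors (BMMV) algorithm is known to recover a block $K$-joint sparse matrix $X$ from noiseless observations $Y=\Phi X$ in $K$ iterations when $\delta_{K+1}<1/\sqrt{K+1}$. We replace this bound by an explicit number $\delta^*(Y)$, computed from the singular values of $Y$, and show that it is the exact threshold for every nonzero $Y$ compatible with the model. It exceeds $1/\sqrt{K+1}$ whenever the rank $r$ of $Y$ exceeds the block length $d$. If the residual is orthonormalized in each iteration and $X$ is in general position with $r\ge d$, we obtain an exact threshold of order $\sqrt{r/(dK)}$. For orthonormal blocks and $K\ge5$, we also improve the rank aware guarantee of Kim, Wang and Shim, and the new bound is exact when $r/d$ is an integer not larger than $K/2$.

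**INDEX TERMS** Joint sparse recovery, block restricted isometry property, BMMV algorithm, rank awareness.

## I. INTRODUCTION

Array processing and multiband sampling lead to the problem of finding a matrix $X\in\mathbb R^{N\times P}$ from

$$Y=\Phi X,\tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ is known. Let $N=Ld$. Split the rows of $X$ into blocks $X[1],\dots,X[L]$ and the columns of $\Phi$ into blocks $\Phi[1],\dots,\Phi[L]$, all of length $d$. We call $X$ block $K$-joint sparse if its support $\Lambda=\{i:X[i]\ne0\}$ has at most $K$ elements, where $K<L$. The block restricted isometry constant $\delta_K$ [3] is the least $\delta$ such that

$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$$

whenever $x$ has at most $K$ nonzero blocks. The following greedy method for (1) comes from [2].

**Algorithm 1** BMMV

Start from $R^0=Y$ and $\Lambda_0=\emptyset$. For $k=1,\dots,K$:

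1. Choose $\lambda^k\in\arg\max_i\|\Phi[i]^TR^{k-1}\|_F$.
2. Set $\Lambda_k=\Lambda_{k-1}\cup\{\lambda^k\}$.
3. Let $\hat X$ minimize $\|Y-\Phi Z\|_F$ over all $Z$ supported in $\Lambda_k$.
4. Set $R^k=Y-\Phi\hat X$.

Return $\hat X$.

Shi, Wang and Luo [1] proved that BMMV returns $X$ if

$$\delta_{K+1}<\frac1{\sqrt{K+1}},\tag{2}$$

extending the results for $d=P=1$ [4], for $P=1$ [5] and for $d=1$ [6]. They also showed that (2) is sharp, by an example of rank one. For $P=1$, larger constants are known to be admissible if the magnitudes of the unknown blocks decay [5] or if more than $K$ iterations are run [7].

Condition (2) shows no benefit from having several measurement vectors. For $d=1$, Davies and Eldar [8] showed that rank alone does not improve the worst case of Algorithm 1, and proposed the rank aware algorithms RA-OMP and RA-ORMP. Lee, Bresler and Junge [9] gave sufficient conditions for pursuits run on a basis of the column space of $Y$. The best rank dependent bound of the form (2) known to us is that of Kim, Wang and Shim [10] (see also [11]). For $d=1$, unit-norm columns and $X$ of rank $r$ in general position, RA-ORMP succeeds if

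$$\delta_{K+1}<\frac{\sqrt r}{\sqrt{K+r/4}+\sqrt{r/4}},\tag{3}$$

and it may fail when $\delta_{K+1}=\sqrt{r/K}$.

This leaves two questions. How far can (2) be relaxed for the matrix $Y$ actually observed? And what are the exact rank aware thresholds? To answer them, define for $n,s\ge1$

$$\beta(n,s)=\sqrt{1+\frac1n}+\sqrt{\frac sn},\qquad \theta(n,s)=\frac{\beta(n,s)^2-1}{\beta(n,s)^2+1}.$$

The function $\theta$ strictly decreases in $n$ and strictly increases in $s$, and $\theta(n,1)=1/\sqrt{n+1}$. For $Y\neq0$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put

$$\delta^*(Y)=\min_{0\le k<K}\theta(K-k,s_k),\qquad s_k=1+\frac{\sum_{l>(k+1)d}\sigma_l^2}{\sum_{l\le d}\sigma_l^2}.\tag{4}$$

We first prove that the unmodified BMMV algorithm succeeds if $\delta_{K+1}<\delta^*(Y)$. We then show that this bound is exact for every nonzero $Y$ with rank at most $Kd$ and at least $(K+1)d$ rows. Both restrictions are forced by (1) and $\delta_{K+1}<1$. Finally, for $X$ of rank $r\ge d$ in general position, we show that the block form of RA-OMP has the exact threshold $\theta(K,r/d)$. We also improve (3) for $K\ge5$, and close the gap left in [10] when in addition $r\le K/2$.

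Section II collects auxiliary facts, Section III contains the theorems, and Section IV concludes.

*Notations:* For an index set $S$, $\Phi[S]$ and $X[S]$ consist of the blocks indexed by $S$. The orthogonal projector onto the orthogonal complement of the column space of $\Phi[S]$ is $\mathcal P^\perp[S]$. The columns of $\operatorname{orth}(A)$ form an orthonormal basis of the column space of $A$. Eigenvalues $\lambda_l(A)$ and singular values $\sigma_l(A)$ are listed in nonincreasing order, the latter padded with zeros. For $R\ne0$, let

$$\rho(R)=\frac{\|R\|_F^2}{\sum_{l\le d}\sigma_l(R)^2}\ge1.$$

A matrix $X$ of rank $r$ is *in general position* if $\operatorname{rank}X[S]=\min\{r,d|S|\}$ for all $S\subseteq\Lambda$. The quantity maximized in the selection step is called the *score* of a block.

## II. SOME USEFUL LEMMAS

The first lemma is from [5].

*Lemma 1:* Let $\delta_{K+1}\le\delta<1$, and let $\Gamma,T$ be disjoint with $|\Gamma\cup T|\le K+1$. Then, for all $x\in\mathbb R^{d|T|}$,

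$$(1-\delta)\|x\|_2^2\le\|\mathcal P^\perp[\Gamma]\Phi[T]x\|_2^2\le(1+\delta)\|x\|_2^2 .$$

The second lists three classical facts [13]: the trace inequality, interlacing, and a case of the Schur–Horn theorem.

*Lemma 2:*

(i) Symmetric matrices $A,C$ of equal size satisfy $\operatorname{tr}(AC)\le\sum_l\lambda_l(A)\lambda_l(C)$.

(ii) If $\Pi$ is an orthogonal projector of rank $m$, then $\sigma_{l+m}(Y)\le\sigma_l((I-\Pi)Y)\le\sigma_l(Y)$.

(iii) For every symmetric $D$ there is an orthogonal $O$ such that $ODO^T$ has constant diagonal.

The third explains the form of $\theta$.

*Lemma 3:* Let $n,s\ge1$, $0\le\delta<1$ and

$$h_n(\delta)=2n-2\sqrt{n(n+1)(1-\delta^2)}.$$

Then $h_n(\delta)-(s-1)(1-\delta)$ has the same sign as $\delta-\theta(n,s)$.

*Proof:* With $\kappa=(1+\delta)/(1-\delta)$ we have $2/(1-\delta)=\kappa+1$, so

$$\frac{h_n(\delta)}{1-\delta}-(s-1)=\big(\sqrt{n\kappa}-\sqrt{n+1}\big)^2-s .$$

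Since $\sqrt{n\kappa}-\sqrt{n+1}>-1\ge-\sqrt s$, this has the sign of $\sqrt\kappa-\beta(n,s)$, which is the sign of $\delta-\theta(n,s)$. □

## III. MAIN RESULTS

We begin with a single iteration. In Lemmas 4–6 and Corollary 1, let $\delta_{K+1}\le\delta<1$, $\Gamma\subsetneq\Lambda$ and $j\notin\Lambda$, and write

$$S=\Lambda\setminus\Gamma,\quad n=|S|,\quad B=\mathcal P^\perp[\Gamma]\Phi[S],\quad F=\mathcal P^\perp[\Gamma]\Phi[j].$$

Let $\mathcal U$ be the set of unit vectors in the column space of $B$, and let $a(u)=\|B^Tu\|_2^2$.

*Lemma 4:* For all $u\in\mathcal U$ and $t\ge1$,

$$a(u)\ge1-\delta,\qquad t\|F^Tu\|_2^2-a(u)\le h_t(\delta).$$

*Proof:* Write $u=Bz$, $a=a(u)$ and $w=\|F^Tu\|_2^2$. From $1=z^TB^Tu\le\|z\|_2\sqrt a$ and Lemma 1,

$$a\ge\|z\|_2^{-2}\ge1-\delta.\tag{5}$$

Let $G=[B\ F]^T[B\ F]$, and let $z_0$ be $z$ followed by $d$ zeros. Then $z_0^TGz_0=1$ and $\|Gz_0\|_2^2=a+w$. Lemma 1 gives $\|Gz_0-z_0\|_2^2\le\delta^2\|z\|_2^2$. Expanding this and using (5), we get

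$$w\le2-a-\frac{1-\delta^2}{a}.$$

Hence $tw-a\le2t-(t+1)a-t(1-\delta^2)/a\le h_t(\delta)$, by the inequality of arithmetic and geometric means. □

An incorrect block has only $d$ columns, so it can correlate with only $d$ directions of the residual. The other directions contribute to the correct blocks and not to this one. The next lemma quantifies this.

*Lemma 5:* Let $E\in\mathbb R^{M\times d}$ and $s\ge1$ satisfy

$$n\|E^Tu\|_2^2-a(u)<(s-1)(1-\delta)\quad\text{for all }u\in\mathcal U.\tag{6}$$

If the columns of $R\ne0$ lie in the column space of $B$ and $\rho(R)\ge s$, then

$$\max_{i\in S}\|\Phi[i]^TR\|_F>\|E^TR\|_F .$$

*Proof:* Let $W=\operatorname{orth}(B)$ and $A=W^T(nEE^T-BB^T)W$. By (6), $\lambda_1(A)<(s-1)(1-\delta)$. The kernel of $E^TW$ has codimension at most $d$, and on it $x^TAx\le-(1-\delta)\|x\|_2^2$ by (5). The Courant–Fischer theorem gives $\lambda_l(A)\le-(1-\delta)$ for $l>d$. As $R=WW^TR$, Lemma 2(i) yields

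$$
\begin{aligned}
n\|E^TR\|_F^2-\|B^TR\|_F^2&=\operatorname{tr}(AW^TRR^TW)\\
&<(1-\delta)\Big[(s-1)\sum_{l\le d}\sigma_l(R)^2-\sum_{l>d}\sigma_l(R)^2\Big]\le0 .
\end{aligned}
$$

Finally $\mathcal P^\perp[\Gamma]R=R$, so $\|B^TR\|_F^2=\sum_{i\in S}\|\Phi[i]^TR\|_F^2$. As in [1], the largest of these $n$ terms is at least their mean. □

Lemmas 3–5 with $\delta=\delta_{K+1}$, $t=n$, $E=F$ and $s=\rho(R)$ give the following.

*Corollary 1:* If the columns of $R\ne0$ lie in the column space of $B$ and $\delta_{K+1}<\theta(n,\rho(R))$, then

$$\max_{i\in S}\|\Phi[i]^TR\|_F>\max_{j\notin\Lambda}\|\Phi[j]^TR\|_F .$$

We can now state the first main result.

*Theorem 1:* Let $X\ne0$ in (1) be block $K$-joint sparse. If

$$\delta_{K+1}<\delta^*(Y),$$

then BMMV returns $X$ after $K$ iterations, however ties are broken.

*Proof:* Suppose that $\Gamma=\Lambda_k$ consists of $k<|\Lambda|$ elements of $\Lambda$, which is true for $k=0$. Then

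$$R^k=\mathcal P^\perp[\Gamma]Y=BX[S]\ne0.$$

Lemma 2(ii) with $m=kd$ gives $\rho(R^k)\ge s_k$. Since $n\le K-k$,

$$\delta_{K+1}<\theta(K-k,s_k)\le\theta(n,\rho(R^k)).$$

The blocks in $\Gamma$ have score zero, so Corollary 1 gives $\lambda^{k+1}\in S$. By induction, $\Lambda\subseteq\Lambda_K$. The matrix $\Phi[\Lambda_K]$ has full column rank, and therefore $\hat X=X$. □

*Remark 1:* Let $r=\operatorname{rank}Y$. Every $s_k$ is at least $1$, with equality exactly when $(k+1)d\ge r$. Hence

$$\frac1{\sqrt{K+1}}\le\delta^*(Y)\le\frac1{\sqrt{K-\lceil r/d\rceil+2}},\tag{7}$$

and the first inequality is strict if and only if $r>d$. So Theorem 1 contains [1, Theorem 1], and improves it for every observation of rank greater than $d$.

The following simpler condition uses only two singular values.

*Corollary 2:* In the setting of Theorem 1, BMMV returns $X$ if, for some $q\in\{1,\dots,K\}$,

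$$\delta_{K+1}<\min\Big\{\frac1{\sqrt{K-q+2}},\ \frac{3\sigma_{qd}}{5\sigma_1}\Big\}.$$

*Proof:* Put $\gamma=\sigma_{qd}/\sigma_1$, $m=K-q+1$ and $n=K-k$. If $n\le m$, then $\theta(n,s_k)\ge1/\sqrt{m+1}$. If $n>m$, then $s_k\ge1+\gamma^2(n-m)$, so $\beta(n,s_k)\ge f(1/n)$, where

$$f(x)=\sqrt{1+x}+\sqrt{x+\gamma^2(1-mx)} .$$

This function is concave on $[0,1/m]$, with endpoint values $1+\gamma$ and $\beta(m,1)$. It remains to note that

$$\frac{(1+\gamma)^2-1}{(1+\gamma)^2+1}\ge\frac{3\gamma}5\qquad(0\le\gamma\le1),\tag{8}$$

which reduces to $\gamma(1-\gamma)(4+3\gamma)\ge0$. □

*Remark 2:* For $q=K$ the condition is $\delta_{K+1}<3\sigma_{Kd}/(5\sigma_1)$, which does not decay with $K$ for well conditioned observations.

The singular values can also be removed by running BMMV on $Q=\operatorname{orth}(Y)$, as in [9]. Write $Q=YT$. Then $Q=\Phi(XT)$ and $X=(XT)Q^TY$. So, for $1\le q<K$, *every* block $K$-joint sparse $X$ of rank at least $qd$ is recovered in this way if

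$$\delta_{K+1}<\frac1{\sqrt{K-q+2}}.$$

For rank $qd$ this bound is exact, by (7) and the next theorem.

We now show that Theorem 1 cannot be improved for any observation matrix.

*Theorem 2:* Let $Y\in\mathbb R^{M\times P}$ have rank $r$, where $1\le r\le Kd$ and $M\ge(K+1)d$. Let $\delta^*(Y)\le\delta<1$. Then $Y=\Phi X$ for some $\Phi\in\mathbb R^{M\times(K+1)d}$ with $\delta_{K+1}=\delta$ and some block $K$-joint sparse $X$ that BMMV fails to return after $K$ iterations. The failure occurs for some way of breaking ties if $\delta=\delta^*(Y)$, and for every way otherwise.

*Proof:* Let $k$ attain the minimum in (4), and put $n=K-k$. We have $kd<r$, since otherwise $s_{k-1}=s_k=1$ and $k-1$ would give a smaller value. Define

$$a=\sqrt{\frac{n(1-\delta^2)}{n+1}},\qquad w=2-a-\frac{1-\delta^2}a=\frac{\delta^2-(1-a)^2}{a}.$$

From $\delta\ge1/\sqrt{n+1}$ we get $1-\delta^2\le a\le1$, so $w\ge0$. Also $nw-a=h_n(\delta)$.

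Take orthonormal eigenvectors of $YY^T$ for $\sigma_1^2,\dots,\sigma_{(K+1)d}^2$. Group them, in this order, into matrices $U_0,U_1,U_2,U_3$ with $d$, $kd$, $(n-1)d$ and $d$ columns. Let

$$D=\operatorname{diag}\big(a\sigma_1^2,\dots,a\sigma_d^2,\ (1-\delta)\sigma_{(k+1)d+1}^2,\dots,(1-\delta)\sigma_{Kd}^2\big),$$

and choose $O$ by Lemma 2(iii). With $\Gamma=\{1,\dots,k\}$ and $S=\{k+1,\dots,K\}$, set

$$
\begin{aligned}
\Phi[\Gamma]&=U_1, & X[\Gamma]&=U_1^TY,\\
\Phi[S]&=\big[\sqrt a\,U_0,\ \sqrt{1-\delta}\,U_2\big]O^T, & X[S]&=O\big[U_0/\sqrt a,\ U_2/\sqrt{1-\delta}\big]^TY,\\
\Phi[K+1]&=\sqrt w\,U_0+\sqrt{(1-\delta^2)/a}\;U_3, & X[K+1]&=0 .
\end{aligned}
$$

Then $\Phi X=Y$, because $r\le Kd$. The blocks of $X[\Gamma]$ are nonzero because $kd<r$. Those of $X[S]$ are nonzero because $X[S]X[S]^T\succeq ODO^T$, whose diagonal is positive. Thus $\Lambda=\{1,\dots,K\}$.

The matrix $\Phi^T\Phi$ is orthogonally similar to the direct sum of $I_{kd}$, $(1-\delta)I_{(n-1)d}$ and $d$ copies of

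$$\begin{bmatrix}a&\sqrt{aw}\\ \sqrt{aw}&2-a\end{bmatrix}.$$

This matrix has trace $2$ and determinant $1-\delta^2$, so its eigenvalues are $1\pm\delta$. Hence $\delta_{K+1}=\delta$.

Let $H=\sum_{l\le d}\sigma_l^2$. For $i\in S$,

$$\|\Phi[i]^TY\|_F^2=\frac{\operatorname{tr}D}n=\frac{a+(s_k-1)(1-\delta)}n\,H,\qquad\|\Phi[K+1]^TY\|_F^2=wH .$$

By Lemma 3 the second quantity is at least the first, and it is larger if $\delta>\theta(n,s_k)$. Selecting blocks in $\Gamma$ changes neither score, since $U_1$ is orthogonal to $\Phi[S]$ and $\Phi[K+1]$. So no index of $S$ is selected before $K+1$, provided that ties, if any, are broken in favor of $K+1$. Therefore $\Lambda\not\subseteq\Lambda_K$ and $\hat X\ne X$. □

By (7), a large gain for Algorithm 1 requires $r$ to be close to $Kd$. Smaller ranks become useful when the residual is orthonormalized in every iteration. Consider replacing step 1 by one of the rules

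$$\lambda^k\in\arg\max_i\big\|\Phi[i]^T\operatorname{orth}(R^{k-1})\big\|_F,\tag{9}$$

$$\lambda^k\in\arg\max_{i\notin\Lambda_{k-1}}\big\|\operatorname{orth}(\mathcal P^\perp[\Lambda_{k-1}]\Phi[i])^T\operatorname{orth}(R^{k-1})\big\|_F,\tag{10}$$

and stopping if the residual vanishes. For $d=1$ these are RA-OMP and RA-ORMP [8]. For observations of rank one, rule (9) is the original BMMV rule.

We say that $\Phi$ has *orthonormal blocks* if $\Phi[i]^T\Phi[i]=I_d$ for all $i$. For such matrices the relevant threshold is

$$\theta^\circ(K,q)=\frac{\sqrt{(q-1)^2+4Kq}-(q-1)}{2K},$$

which is the positive root of

$$K\delta^2=1+(q-1)(1-\delta).\tag{11}$$

We need a counterpart of Lemma 4, whose proof is in the Appendix.

*Lemma 6:* Let $\Phi$ have orthonormal blocks, $K\ge5$, $1\le q\le K$ and $\delta_{K+1}<\delta=\theta^\circ(K,q)$. Then $E=\operatorname{orth}(F)$ satisfies

$$K\|E^Tu\|_2^2-a(u)<(q-1)(1-\delta)\quad\text{for all }u\in\mathcal U.\tag{12}$$

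*Theorem 3:* Let $X$ in (1) be block $K$-joint sparse, and let $q\in[1,K]$ satisfy

$$\max\Big\{1,\frac{\operatorname{rank}X[S]}d\Big\}\ge\frac{q|S|}K\quad\text{for all }S\subseteq\Lambda.\tag{13}$$

(a) If $\delta_{K+1}<\theta(K,q)$, then BMMV with rule (9) returns $X$ within $K$ iterations.

(b) If $\Phi$ has orthonormal blocks, $K\ge5$ and $\delta_{K+1}<\theta^\circ(K,q)$, then the same holds with either rule (9) or rule (10).

Condition (13) always holds with $q=1$. It holds with $q=r/d$ if $X$ has rank $r\ge d$ and is in general position.

*Proof:* The last two assertions follow from $|S|\le K$ and $r\le Kd$. For the others, suppose that the indices selected so far form a set $\Gamma\subsetneq\Lambda$, and fix $j\notin\Lambda$. The residual $BX[S]$ has the same rank as $X[S]$. So $Q=\operatorname{orth}(BX[S])$ satisfies

$$s:=\rho(Q)=\max\{1,\operatorname{rank}X[S]/d\}\ge nq/K .$$

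In case (a), take $\delta=\delta_{K+1}$ and $E=F$. Then (12) holds by Lemma 4 with $t=K$ and Lemma 3. In case (b), take $\delta$ and $E$ from Lemma 6. Multiplying (12) by $n/K\le1$ and using $a(u)\ge1-\delta$, we obtain in both cases

$$n\|E^Tu\|_2^2<\frac nK\big(a(u)-(1-\delta)\big)+\frac{nq}K(1-\delta)\le a(u)+(s-1)(1-\delta).$$

This is (6), so Lemma 5 gives

$$\max_{i\in S}\|\Phi[i]^TQ\|_F>\|E^TQ\|_F.\tag{14}$$

In case (a), the right side is the score of block $j$. In case (b), it is the score of block $j$ under rule (10). In that case each $\mathcal P^\perp[\Gamma]\Phi[i]$ has spectral norm at most one, so the score of an unselected block under (9) is at most its score under (10). Hence (14) shows, for both rules, that some block in $S$ has a higher score than block $j$.

Thus the next index lies in $S$. The proof ends by induction, as for Theorem 1. □

Both parts are exact in the following sense.

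*Theorem 4:*

(a) Let $d\le r\le Kd$ and $\theta(K,r/d)<\delta<1$. There are a matrix $\Phi$ with $\delta_{K+1}=\delta$ and a matrix $X$ of rank $r$ in general position, with $K$ nonzero blocks, for which the first index selected by rule (9) lies outside $\Lambda$.

(b) Let $K\ge5$, let $r=qd$ for an integer $1\le q\le K/2$, and let $\theta^\circ(K,q)<\delta<1$. Then the same conclusion holds for both rules, with a matrix $\Phi$ that has orthonormal blocks.

In particular, $X$ is not recovered in $K$ iterations.

*Proof:* It is enough to find examples in which $X[\Lambda]\in\mathbb R^{Kd\times r}$ has full column rank and an incorrect block has a strictly higher first score than all correct blocks. Indeed, the scores are continuous in $X[\Lambda]$ near such a point, and matrices in general position are dense.

For (a), apply the construction of Theorem 2 with $k=0$ to a matrix $Y$ with $r$ orthonormal columns, for which $s_0=r/d$. That construction used only $kd<r$ and $\delta\ge\theta(K-k,s_k)$.

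For (b), first let $d=1$, and put $K'=2\lfloor K/2\rfloor\ge2q$. Consider the vectors in $\mathbb R^K$ that have zero sum and are supported on the first $K'$ coordinates. The real Fourier basis splits this space orthogonally into $K'/2-1$ planes and one line. The projector onto each piece has constant diagonal on the first $K'$ coordinates. Group the pieces into projectors $\Pi$ and $\Pi'$ of ranks $q-1$ and $K'-q$. Then

$$A=I-\delta\,\Pi+\delta\,\frac{q-1}{K'-q}\,\Pi'$$

has unit diagonal, and its eigenvalues lie in $[1-\delta,1+\delta]$. Define a number $c$ and a vector $e\in\mathbb R^K$ by

$$c=\frac{1+(q-1)(1-\delta)}K,\qquad e_i=\sqrt{c-(1-\delta)\Pi_{ii}} .$$

The radicand is nonnegative, since $\Pi_{ii}\le(q-1)/(K-1)$ and $(q-1)(1-\delta)\le K-1$. The vector $e$ has unit norm. It is constant on the first $K'$ coordinates, so $\Pi e=\Pi'e=0$ and $Ae=e$. Set

$$\Phi=\begin{bmatrix}A&\delta e\\ \delta e^T&1\end{bmatrix}^{1/2},\qquad X=\begin{bmatrix}e&\operatorname{orth}(\Pi)/\sqrt{1-\delta}\\0&0\end{bmatrix}.$$

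The matrix $\Phi^T\Phi$ has eigenvalues $1\pm\delta$ on the span of $(e,0)$ and $(0,1)$, and its other eigenvalues are eigenvalues of $A$. So $\Phi$ is well defined, has unit-norm columns, and satisfies $\delta_{K+1}=\delta$. Moreover,

$$Y^TY=I_q,\qquad \Phi^TY=\begin{bmatrix}e&\sqrt{1-\delta}\,\operatorname{orth}(\Pi)\\ \delta&0\end{bmatrix}.$$

Under both rules, each correct index has squared score $c$, while index $K+1$ has squared score $\delta^2$. By (11) and $\delta>\theta^\circ(K,q)$, we have $\delta^2>c$. For general $d$, use $\Phi\otimes I_d$ and $X\otimes I_d$. □

*Remark 3:* By (8), $\theta(K,q)>\frac35\sqrt{q/K}$. So rule (9) gains a factor of order $\sqrt{r/d}$ over (2) for matrices in general position, with no normalization of $\Phi$ and no assumption on the magnitudes of the blocks of $X$.

*Remark 4:* The right side of (3) is the positive root of $K\delta^2=r(1-\delta)$, whereas (11) with $q=r$ reads $K\delta^2=r(1-\delta)+\delta$. Hence Theorem 3(b) strictly improves (3) for $K\ge5$, and it also covers blocks and the simpler rule (9). The numerical gain is small, but Theorem 4(b) shows that no further gain is possible for these rules when $r\le K/2$. For $K=100$ and $r=25$, the bounds of [10] place the threshold between $0.390$ and $0.5$, and its exact value is $0.394\ldots$

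For $d=r=1$, rule (10) is orthogonal least squares, and $\theta^\circ(K,1)=1/\sqrt K$ is the threshold found in [12]. For $d=1$ and $r=K$, rule (10) needs only $\delta_{K+1}<1$ [8], so Theorem 4(b) cannot hold for all ranks.

## IV. CONCLUSION

We have determined, for each noiseless observation matrix, the exact bound on $\delta_{K+1}$ below which BMMV is guaranteed to succeed in $K$ iterations. It equals $1/\sqrt{K+1}$ only when the rank is at most $d$. We have also found the exact threshold of rule (9) for matrices of rank $r\ge d$ in general position. For such matrices, orthonormal blocks and $K\ge5$, the bound $\theta^\circ(K,r/d)$ is sufficient for both rank aware rules, and it is exact for integer $r/d\le K/2$. Exact thresholds for orthonormal blocks at the remaining ranks, and noisy observations, are not treated here.

## APPENDIX

## PROOF OF LEMMA 6

*Proof:* We first show that

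$$K\delta(1-\delta)\ge1.\tag{15}$$

The positive root of (11) is less than $1$, so $\delta\ge1/\sqrt K$. Since $q\le K$ and $K\ge5$, (11) also gives $\delta^2\le1-\delta+\delta/5$, so $\delta<0.7$. The concave function $Kx(1-x)$ takes the values $\sqrt K-1>1$ and $0.21K>1$ at the ends of $[1/\sqrt K,\,0.7]$. This proves (15).

Let $u=Bz\in\mathcal U$, $a=a(u)$ and $c=\|E^Tu\|_2$. Choose a unit vector $f=Fy$ with $u^Tf=c$. Since the blocks are orthonormal, $\|y\|_2\ge1$. For real $t$, Lemma 1 gives

$$(1-\delta_{K+1})\big(\|z\|_2^2+t^2\|y\|_2^2\big)\le1+2tc+t^2\le(1+\delta_{K+1})\big(\|z\|_2^2+t^2\|y\|_2^2\big).\tag{16}$$

Comparing the upper bound at $t=1$ with the lower bound at $t=-1$, we get

$$\frac{1+c}{1-c}\le\frac{1+\delta_{K+1}}{1-\delta_{K+1}} .$$

Thus $c\le\delta_{K+1}<\delta$, which is Wielandt's inequality [13].

Next take $t=-c/\delta$ in the lower bound of (16). Using $\|z\|_2^2\ge1/a$ from (5), $\|y\|_2\ge1$ and $\delta_{K+1}<\delta$, we obtain

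$$\frac{1-\delta}a\le1+2tc+\delta t^2=1-\frac{c^2}\delta=(1-\delta)(1+x),\qquad x=\frac{\delta^2-c^2}{\delta(1-\delta)}>0 .$$

Together with (15), this gives

$$a\ge\frac1{1+x}>1-x\ge1-K(\delta^2-c^2).$$

Therefore $Kc^2-a<K\delta^2-1=(q-1)(1-\delta)$, which is (12). □
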